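# Stabilization of 2D discrete switched systems with state delays under arbitrary switching lags and an average dwell time along paths

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study switched Roesser systems with constant state delays, norm-bounded uncertainties and exactly measured states. The mode may depend on both indices $(i,j)$, rather than on $i+j$ alone, subject to an average dwell time along directed lattice paths. We prove that one causal controller stabilizes the system for all sufficiently large average dwell times, however late the mode is reported, if and only if each subsystem can be robustly exponentially stabilized by a causal controller. When the matched-period linear matrix inequalities (LMIs) of Huang and Xiang are feasible, their gains and one integer counter suffice. The dwell time is then explicit and independent of the lag, and their conditions on mismatched periods are not needed. Their own theorem is also extended, with the same constants, to signals that satisfy its switching conditions along every path. A family of plants shows that this extension is exact in the worst case, and that the dependence of the lag-independent dwell time on the number of modes is unavoidable.

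## 1. Introduction

In the Roesser model [2], one part of the state travels horizontally and the other vertically. Switched versions of this model were studied in [3] by common and multiple Lyapunov functions. The average dwell time method [4] was later carried over to two-dimensional (2D) systems; see [1,5].

A controller usually learns of a switch only after a lag. Huang and Xiang [1, Theorem 1] gave sufficient conditions for robust stabilization in this situation. Their theorem has three restrictions.

- The mode is a function of $i+j$.
- The mismatched closed loops satisfy additional matrix inequalities and are active for a limited fraction of the time.
- Each subsystem has a block-diagonal quadratic Lyapunov–Krasovskii functional.

Later 2D work introduced mode-dependent dwell times [6] and event-triggered controllers [7]. The 2D dwell time results known to us are sufficient conditions that count switches in the variable $i+j$, and the asynchronous ones pay for the duration of the mismatch.

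More is known in one dimension. There are edge-dependent asynchronous designs [8], converse theorems for average dwell time [9], and exact stabilizability criteria under arbitrary switching [10]. Supervisory control [11–14] dispenses with the mode signal by discarding controllers that fail a test. These arguments divide a totally ordered time axis into intervals. A general signal $\sigma(i,j)$ admits no such division: several modes are active on one diagonal, and each site receives information from two predecessors that may disagree.

This paper removes the three restrictions, assuming an average dwell time along directed paths.

1. Theorem 1 gives a necessary and sufficient condition for stabilization under arbitrary lags and sufficiently large average dwell time.
2. Theorem 2 gives a simple controller and an explicit dwell time from the matched-period LMIs of [1] alone.
3. Theorem 3 keeps the controller and constants of [1], and contains [1, Theorem 1] as the case where the signals depend on $i+j$.
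4. Theorem 4 gives worst-case lower bounds for Theorems 2 and 3.

Several ingredients are borrowed. Trying controllers in a fixed order and rejecting them by a Lyapunov or consistency test comes from [11–13]. Our counter is updated like a Lamport clock [15], and our path weights obey the recursion of last-passage percolation [16]. Superposing controlled trajectories of basis vectors follows the one-dimensional arguments in [10,17].

Section 2 states the problem. Section 3 contains the stability estimates, the controllers and the lower bounds. Section 4 gives an example, and Section 5 concludes.

**Notations:** A site is $q=(i,j)\in Z_+^2$, and $|q|=i+j$. Diagonal $D$ is the set $\{|q|=D\}$. We write $p\le q$ for the componentwise order, and $p<q$ if also $p\ne q$. The successors of $q$ are $q+e_1$ and $q+e_2$, where $e_l$ is a standard basis vector. A path is a sequence of sites, each a successor of the previous one. Norms are Euclidean or induced, and $\mathrm{col}$ stacks its arguments.

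## 2. Problem formulation and preliminaries

Consider

$$\begin{bmatrix}x^h(i+1,j)\\ x^v(i,j+1)\end{bmatrix}=\hat A\,x(q)+\hat A_d\,x_d(q)+\hat B\,u(q),\tag{1}$$

where $x=\mathrm{col}(x^h,x^v)\in R^{n_1+n_2}$, $x_d(q)=\mathrm{col}(x^h(i-d_h,j),x^v(i,j-d_v))$, and

$$[\hat A\ \ \hat A_d\ \ \hat B]=[A^l\ \ A_d^l\ \ B^l]+H^lF(q)[E_1^l\ \ E_2^l\ \ E_3^l],\qquad l=\sigma(q),\quad\|F(q)\|\le1.\tag{2}$$

The switching signal is a map $\sigma:Z_+^2\to\{1,\dots,N\}$ with $N\ge2$. The mode reported to the controller is $\sigma'(q)$. A site is *mismatched* if $\sigma'(q)\ne\sigma(q)$.

Put
$$\xi^h(q)=\mathrm{col}\big(x^h(i,j),\dots,x^h(i-d_h,j)\big),\qquad \xi^v(q)=\mathrm{col}\big(x^v(i,j),\dots,x^v(i,j-d_v)\big),$$
and let $\xi=\mathrm{col}(\xi^h,\xi^v)$ and $\zeta=\mathrm{col}(\xi,u)$. Then (1) becomes

$$\xi^+(q):=\mathrm{col}\big(\xi^h(q+e_1),\xi^v(q+e_2)\big)=M(q)\zeta(q),\qquad M(q)\in\mathcal M_{\sigma(q)},\tag{3}$$

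where $\mathcal M_l$ is the compact set of matrices obtained from all $\|F\|\le1$.

The boundary data are $\xi^h(0,j)$ and $\xi^v(i,0)$. As in [1], they vanish for $j>z$ and $i>z$, respectively, for some $z\ge0$. Let $b$ be their Euclidean norm, and put $\mathcal E(D)=\sum_{|q|=D}\|\xi(q)\|^2$.

**Definition 1** A controller is *causal* if $u(q)$ is a function of $q$, of $\xi(p)$ and $\sigma'(p)$ for $p\le q$, and of $\xi^+(p)$ for $p<q$.

These data are available at $q$ in whatever order the recursion (3) is evaluated. No linearity or continuity is assumed.

**Definition 2** The closed loop is *exponentially stable* on a class of signals if for every $z$ there are $\eta>0$ and $\lambda\in(0,1)$ such that

$$\mathcal E(D)\le\eta\lambda^Db^2\tag{4}$$

for all $D$, all boundary data, all uncertainties and all signals in the class.

For the controllers of Theorems 2 and 3 we prove the form used in [1],

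$$\mathcal E(D)\le\eta\lambda^{D-z}\mathcal E(z),\qquad D\ge z.\tag{5}$$

This implies (4), because those controllers have bounded gains.

**Definition 3** Let $S(q)$ be the largest number of changes of $\sigma$ along a path from the origin to $q$. We write $\sigma\in\mathcal S(\tau_a,N_0)$, and call $\tau_a$ an *average dwell time along paths*, if

$$S(q)\le N_0+|q|/\tau_a\quad\text{for all }q.\tag{6}$$

**Remark 1** A signal depending on $i+j$ with average dwell time $\tau_a$ in the sense of [1] satisfies (6). So does any signal that is constant on the cells of a rectangular grid with sides at least $\tau_a$.

Counting switches only along rows and columns would not suffice. Take no delay, input or uncertainty, and let
$$A^1=\begin{bmatrix}0&2\\0&0\end{bmatrix},\qquad A^2=\begin{bmatrix}0&0\\2&0\end{bmatrix}.$$
In either subsystem an impulse dies after two steps. Let $\sigma=2$ for $j\le i$ and $\sigma=1$ otherwise. Each row and column has at most one switch, yet $x^h(i,i)=4^ix^h(0,0)$.

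Now fix gains $K^k$ and constants $0<\alpha<1<\beta$. The *label* $s=(k,l)$ means that gain $k$ acts on subsystem $l$. Put $r_s=\alpha$ if $k=l$, and $r_s=\beta$ otherwise. A *storage function* for $s$ is a positive definite quadratic form $V_s(\xi)=V_s^h(\xi^h)+V_s^v(\xi^v)$ such that

$$V_s\big(M\,\mathrm{col}(\xi,K^kx)\big)\le r_sV_s(\xi)\quad\text{for all }\xi\text{ and all }M\in\mathcal M_l.\tag{7}$$

We abbreviate $V_{(k,k)}$ to $V_k$. An inequality $V_{s'}\le\mu V_s$ holds for the horizontal and vertical parts separately.

**Lemma 1** (cf. [1]) Let $s=(k,l)$, $r=r_s$, $\Lambda=\mathrm{diag}\{r^{d_h}I,r^{d_v}I\}$ and $W=K^kX$. Suppose that $X=\mathrm{diag}\{X_h,X_v\}>0$, $Y=\mathrm{diag}\{Y_h,Y_v\}>0$ and $\varepsilon>0$ satisfy

$$\begin{bmatrix}-rX&0&(A^lX+B^lW)^T&X&(E_1^lX+E_3^lW)^T\\ *&-\Lambda Y&(A_d^lY)^T&0&(E_2^lY)^T\\ *&*&-X+\varepsilon H^lH^{lT}&0&0\\ *&*&*&-Y&0\\ *&*&*&*&-\varepsilon I\end{bmatrix}<0.\tag{8}$$

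Put $P=X^{-1}$ and $Q=Y^{-1}$. Then
$$V_s^h=x^h(i,j)^TP_hx^h(i,j)+\sum_{t=1}^{d_h}r^{t-1}x^h(i-t,j)^TQ_hx^h(i-t,j)$$
and its vertical analogue define a storage function for $s$.

**Proof** Eliminate the last two block rows of (8) by Schur complements. Bound the uncertainty by $UFV+(UFV)^T\le\varepsilon UU^T+\varepsilon^{-1}V^TV$, apply the congruence $\mathrm{diag}\{P,Q,P\}$, and take one more Schur complement. With $x_+$ denoting the left side of (1), this gives
$$x_+^TPx_+-rx^TPx+x^TQx-x_d^T\Lambda Qx_d\le0.$$
The left side equals $V_s(\xi^+)-rV_s(\xi)$, because the sums telescope. ∎

For $k=l$, (8) is the matched-period LMI [1, (18)]. For $k\ne l$, it is [1, (19)].

## 3. Main results

### 3.1. Stability analysis

The first estimate applies when storage functions are available.

**Lemma 2** Attach to each site $q$ with $|q|\ge z$ a quadratic form $U_q=U_q^h+U_q^v$. Suppose that along a trajectory

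$$U^h_{p+e_1}\big(\xi^h(p+e_1)\big)+U^v_{p+e_2}\big(\xi^v(p+e_2)\big)\le U_p(\xi(p)),\qquad|p|\ge z.\tag{9}$$

Then $\sum_{|q|=D}U_q(\xi(q))$ is nonincreasing in $D\ge z$.

**Proof** Sum (9) over $|p|=D$, and use $\xi^h(0,D+1)=0$ and $\xi^v(D+1,0)=0$. ∎

Without storage functions we use impulse responses. A *$\rho$-response* of a matrix set $\mathcal M$ is a family of matrices $T(q;M)=\mathrm{col}(\Phi(q;M),\Psi(q;M))$, indexed by sites $q$ and maps $M:Z_+^2\to\mathcal M$, with the following properties. Here $\Phi=\mathrm{col}(\Phi^h,\Phi^v)$.

- **(R1)** $T(q;M)$ depends only on the values $M(p)$ with $p<q$.
- **(R2)** $\Phi(0)=I$, $\Phi^h(0,j)=0$ for $j\ge1$, $\Phi^v(i,0)=0$ for $i\ge1$, and $\mathrm{col}(\Phi^h(q+e_1),\Phi^v(q+e_2))=M(q)T(q)$.
- **(R3)** $\|T(q;M)\|\le C\rho^{|q|}$ for some constant $C$.

**Lemma 3** Let $\sigma\equiv\sigma'\equiv k$ and $z=0$. Suppose that a causal controller gives $\|\xi(q)\|\le C_0\rho^{|q|}\|\xi(0)\|$ for all uncertainties. Then $\mathcal M_k$ has a $\rho$-response.

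**Proof** Let
$$\mathcal N=\{u:M\,\mathrm{col}(0,u)=0\text{ for all }M\in\mathcal M_k\}.$$
For each map $M$, run the closed loop with $\xi(0)$ equal to each standard basis vector. Take the resulting states as the columns of $\Phi$. Take the orthogonal projections of the inputs onto $\mathcal N^\perp$ as the columns of $\Psi$. Causality gives (R1) by induction. The projection does not affect (3), so (R2) holds.

It remains to bound $\Psi$. The vector $\zeta(q)$ does not depend on $M(q)$, which can be any element of $\mathcal M_k$. Hence $\|M'\zeta(q)\|\le2C_0\rho^{|q|+1}$ for every $M'\in\mathcal M_k$. It follows that
$$\max_{M'\in\mathcal M_k}\|M'\,\mathrm{col}(0,u(q))\|\le\mathrm{const}\cdot\rho^{|q|}.$$
The left side is a norm of the projection of $u(q)$ onto $\mathcal N^\perp$, which proves (R3). ∎

The next lemma replaces the division of time into intervals. Let $c:Z_+^2\to Z_+$ be nondecreasing. If $p\le q$ lie in one level set of $c$, so does the whole rectangle between them. A signal that leaves a level set therefore never returns, and the level sets form a cascade.

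Define the signal $w=\mathrm{col}(w^h,w^v)$ entering a level set by
$$w^h(q)=\begin{cases}\xi^h(q),&i=0\text{ or }c(q-e_1)<c(q),\\0,&\text{otherwise,}\end{cases}$$
and likewise for $w^v$, with $j$ and $e_2$ in place of $i$ and $e_1$.

**Lemma 4** Let each $\mathcal M_k$ have a $\rho$-response $T_k=\mathrm{col}(\Phi_k,\Psi_k)$ with constant $C$, and let $0<\rho<\rho_1<1$. Consider a trajectory with $\|\xi^+(q)\|\le a\|\zeta(q)\|$ at every site, a nondecreasing $c$, and an assignment of modes $k(q)$. Assume the following.

**(i)** If $q$ is a successor of $y$ and $c(q)=c(y)$, then $k(q)=k(y)$ and $\xi^+(y)=\hat M(y)\zeta(y)$ with $\hat M(y)\in\mathcal M_{k(y)}$.

**(ii)** The input is

$$u(q)=\sum_{p\le q,\ c(p)=c(q)}\Psi_{k(q)}\big(q-p;\hat M(p+\cdot)\big)\,w(p).\tag{10}$$

Then

$$\xi(q)=\sum_{p\le q,\ c(p)=c(q)}\Phi_{k(q)}\big(q-p;\hat M(p+\cdot)\big)\,w(p).\tag{11}$$

Moreover, with $\Gamma=C(1-\rho/\rho_1)^{-2}$, $\kappa_1=\max\{1,2a\Gamma/\rho_1\}$ and $b_1=\rho_1^{-z}b$,

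$$\|\zeta(q)\|\le2\Gamma b_1\,\kappa_1^{c(q)}\rho_1^{|q|}.\tag{12}$$

**Proof** Let $p\le y<q$ and $c(p)=c(q)$. Then $c$ is constant on any path from $y$ to $q$. By (i), $\hat M(y)$ is defined and lies in $\mathcal M_{k(q)}$. By (R1), the sums in (10) and (11) are therefore well defined.

We prove (11) by induction on $|q|$. We treat the horizontal part; the vertical part is symmetric. By (R2), sites $p\ne q$ with first coordinate $i$ contribute nothing to the horizontal part, and $p=q$ contributes $w^h(q)$. Every remaining term has $p\le q-e_1$.

- If $i=0$ or $c(q-e_1)<c(q)$, there are no remaining terms, and $w^h(q)=\xi^h(q)$.
- Otherwise put $y=q-e_1$, so that $c(y)=c(q)$ and $w^h(q)=0$. By (10) and the induction hypothesis, $\zeta(y)=\sum T_{k(q)}(y-p)w(p)$, summed over $p\le y$ with $c(p)=c(q)$. Multiply by $\hat M(y)$. By (i) and (R2), the horizontal part of the result is the required identity.

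We also prove (12) by induction on $|q|$. Let $p\le q$. If $w^h(p)$ is a boundary value, its norm is at most $b_1\rho_1^{|p|}$. Otherwise it is zero, or it is part of $\xi^+(y)$ with $|y|=|p|-1$ and $c(y)\le c(p)-1$. In the last case,
$$\|w^h(p)\|\le2a\Gamma b_1\kappa_1^{c(p)-1}\rho_1^{|p|-1}\le b_1\kappa_1^{c(p)}\rho_1^{|p|}.$$
The same bounds hold for $w^v(p)$. Now (10), (11) and (R3) give
$$\|\zeta(q)\|\le2b_1\kappa_1^{c(q)}\rho_1^{|q|}\,C\sum_{p\le q}(\rho/\rho_1)^{|q-p|}\le2\Gamma b_1\kappa_1^{c(q)}\rho_1^{|q|}.\qquad∎$$

### 3.2. Controller design

The controllers of Theorems 1 and 2 ignore $\sigma'$. Each site works with a candidate mode $k(q)$. It sets a flag $f(q)=1$ if its output $\xi^+(q)$ refutes that candidate, and $f(q)=0$ otherwise. The candidate is read from a counter:

$$c(0)=0,\qquad c(q)=\max_{p\text{ predecessor of }q}\{c(p)+f(p)\},\qquad k(q)=1+(c(q)\bmod N).\tag{13}$$

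Because of the maximum, a site may abandon a correct candidate on account of a flag raised in another region. Nevertheless the counter grows slowly.

**Lemma 5** Suppose that $f(q)=1$ only when $k(q)\ne\sigma(q)$. Then $c$ is nondecreasing and

$$c(q)\le(N-1)(S(q)+1).\tag{14}$$

**Proof** Monotonicity is clear from (13). Trace maximizing predecessors from $q$ back to the origin. This gives a path $q_0,\dots,q_D=q$ with $c(q_{t+1})=c(q_t)+f(q_t)$. The flagged sites among $q_0,\dots,q_{D-1}$ therefore carry the counter values $0,1,\dots,c(q)-1$, in this order.

The path consists of at most $S(q)+1$ stretches on which $\sigma$ is constant. On a stretch where $\sigma=l$, the flagged sites carry consecutive integers, none congruent to $l-1$ modulo $N$. So each stretch contains at most $N-1$ of them. ∎

**Theorem 1** For system (1), the following are equivalent.

**(a)** Each subsystem, taken alone with its uncertainty, is exponentially stabilized by some causal controller.

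**(b)** There are a number $\tau^*$ and one causal controller such that, for every $\tau_a>\tau^*$ and $N_0\ge0$, the closed loop is exponentially stable on the class of all $\sigma\in\mathcal S(\tau_a,N_0)$ and all $\sigma'$.

Moreover, suppose that the subsystems achieve the bound of Lemma 3 with rate $\rho\in(0,1)$. Then for each $\rho_1\in(\rho,1)$ there is a causal controller, not using $\sigma'$, such that for every $\sigma$

$$\|\zeta(q)\|\le2\Gamma b_1\,\kappa_1^{(N-1)(S(q)+1)}\rho_1^{|q|}.\tag{15}$$

The constants are those of Lemma 4, with $a=\max\{\|M\|:M\in\bigcup_l\mathcal M_l\}$. One may take $\tau^*=(N-1)\ln\kappa_1/\ln(1/\rho_1)$.

**Proof** Constant signals belong to every class $\mathcal S(\tau_a,N_0)$, so (b) implies (a).

Assume (a). By Lemma 3, the sets $\mathcal M_k$ have $\rho$-responses with a common $\rho<1$ and a common $C$. At each site $q$ the controller proceeds as follows.

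1. It computes $c(q)$ and $k(q)$ from (13) and applies the input (10).
2. If $\xi^+(q)=M\zeta(q)$ for some $M\in\mathcal M_{k(q)}$, it selects one such matrix $\hat M(q)$ by a fixed rule and sets $f(q)=0$.
3. Otherwise it sets $f(q)=1$.

If $p\le y<q$ and $c(p)=c(q)$, then (13) forces $f(y)=0$ and $k(y)=k(q)$. Thus every matrix needed in (10) has already been selected, the controller is causal, and assumption (i) of Lemma 4 holds. The matrix $\hat M(y)$ need not be the true one, and $k(y)$ need not be the true mode. Lemma 4 only requires that they reproduce the observed output.

If $k(q)=\sigma(q)$, the true matrix passes the test, so $f(q)=0$. Lemma 5 therefore applies, and (12) and (14) give (15).

For $\sigma\in\mathcal S(\tau_a,N_0)$, summing over a diagonal gives
$$\mathcal E(D)\le\mathrm{const}\cdot(D+1)\big(\kappa_1^{(N-1)/\tau_a}\rho_1\big)^{2D}b^2.$$
This proves (4) for $\tau_a>\tau^*$. ∎

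**Remark 2** In general the controller (10) has unbounded memory. If the subsystems are stabilized by static gains $K^k$, take for $\Psi_k$ the product of $K^k$ with the rows of $\Phi_k$ that correspond to $x$. By (11), the law (10) then reduces to $u(q)=K^{k(q)}x(q)$. No LMI has to be feasible.

Lemma 4 also gives an exact condition for the controller used in [1].

**Corollary 1** Let $u=K^{\sigma'(q)}x$, and let $R(q)$ be the largest number of mismatched sites on a path from the origin to $q$. The following are equivalent.

**(a)** Each $K^k$ exponentially stabilizes the uncertain subsystem $k$.

**(b)** There is $\theta>0$ such that, for every $N_0\ge0$, the closed loop is exponentially stable on the class of signals with $S(q)+R(q)\le N_0+\theta|q|$ for all $q$.

**Proof** Constant signals show that (b) implies (a).

For the converse, apply Lemma 4 to the closed loop, regarded as a system without input. Replace $\mathcal M_k$ by the set of matched closed-loop matrices, whose impulse responses are $\rho$-responses by (a), and take $k(q)=\sigma(q)$. Call a step $y\to y'$ bad if $y$ is mismatched or $\sigma(y')\ne\sigma(y)$. Let $c(q)$ be the largest number of bad steps on a path from the origin to $q$.

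A step that preserves $c$ is not bad, so (i) holds, and (ii) is void. Since $c\le S+R$, (12) gives (b) for any $\theta>0$ with $\kappa_1^\theta\rho_1<1$. ∎

We next obtain an explicit dwell time from the matched-period LMIs. Mode indices are read cyclically, so that $V_{N+1}=V_1$.

**Theorem 2** Let $V_1,\dots,V_N$ be storage functions for the matched labels, obtained for example from (8) with $k=l$. Let $\kappa$ satisfy

$$V_{k+1}\le\kappa V_k,\qquad V_{k+1}\big(M\,\mathrm{col}(\xi,K^kx)\big)\le\kappa\alpha V_k(\xi)\tag{16}$$

for all $k$, all $\xi$ and all $M\in\bigcup_l\mathcal M_l$. Such a $\kappa$ always exists. Use the counter (13) with

$$u(q)=K^{k(q)}x(q),\qquad f(q)=1\iff V_{k(q)}(\xi^+(q))>\alpha V_{k(q)}(\xi(q)).\tag{17}$$

Then (5) holds on $\mathcal S(\tau_a,N_0)$, whatever $\sigma'$ is, provided that

$$\tau_a>\tau^*=\frac{(N-1)\ln\kappa}{\ln(1/\alpha)}.\tag{18}$$

**Proof** The forms $V_k$ are positive definite and the sets $\mathcal M_l$ are bounded, so $\kappa$ exists. Going once around the cycle in the first inequality of (16) shows that $\kappa\ge1$. By (7), no flag is raised when $k(q)=\sigma(q)$, so Lemma 5 applies.

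Fix a site $p$ and write $c$, $k$, $f$ for its counter, candidate and flag. Using (17) if $f=0$, and (16) if $f=1$, we get

$$V_{k+f}(\xi^+(p))\le\alpha\kappa^fV_k(\xi(p)).\tag{19}$$

Each successor $q$ of $p$ has $c(q)\ge c+f$. Applying the first inequality of (16) exactly $c(q)-c-f$ times gives
$$\kappa^{-c(q)}V_{k(q)}\le\kappa^{-c-f}V_{k+f}.$$
Use the horizontal part of this inequality for $q=p+e_1$ and the vertical part for $q=p+e_2$. Together with (19), they yield (9) for $U_q=\alpha^{-|q|}\kappa^{-c(q)}V_{k(q)}$. Lemmas 2 and 5 now give
$$\sum_{|q|=D}V_{k(q)}(\xi(q))\le\alpha^{D-z}\kappa^{(N-1)(N_0+1+D/\tau_a)}\sum_{|q|=z}V_{k(q)}(\xi(q)).$$
This is (5) with $\lambda=\alpha\kappa^{(N-1)/\tau_a}$, and $\lambda<1$ by (18). ∎

The counter can be kept bounded, and the test can be made tolerant to disturbances.

**Corollary 2** In Theorem 2, suppose that every path with $L$ steps, wherever it starts, has at most $N_0+L/\tau_a$ switches, for every $L$. Add to the right side of (3) a disturbance $\omega(q)$ with $V_k(\omega(q))\le\delta^2$ for all $k$, where $\delta\ge0$ is known. Raise the flag when
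$$V_{k(q)}(\xi^+(q))^{1/2}>\big(\alpha V_{k(q)}(\xi(q))\big)^{1/2}+\delta,$$
and reset $c$ to zero on every $L$-th diagonal. If (18) holds and $L$ is large enough, then $\|\xi(q)\|\le C_1\lambda^{|q|}b+C_2\delta$ for some constants $C_1$, $C_2$ and $\lambda<1$.

**Proof** By the triangle inequality, a correct candidate is never flagged. The proof of Lemma 5, applied between two resets, gives $c\le(N-1)(N_0+1+L/\tau_a)$.

For any $\epsilon>0$, (19) holds with $\alpha$ replaced by $\alpha_\epsilon=(1+\epsilon)\alpha$ and with $(1+1/\epsilon)\delta^2$ added on the right. Let $tL\ge z$ and $|q|=(t+1)L$. Repeat the summation in the proof of Theorem 2 over the sites $p\le q$ with $|p|\ge tL$. Since $V_1\le\kappa^{N-1}V_k$ for all $k$,
$$V_1(\xi(q))\le(L+1)\,\alpha_\epsilon^L\,\kappa^{(N-1)(N_0+2+L/\tau_a)}\max_{|p|=tL}V_1(\xi(p))+C_L\delta^2.$$
By (18), the coefficient of the maximum is less than one when $\epsilon$ is small and $L$ is large. Iterate in $t$. The remaining diagonals are covered because the gains are bounded. ∎

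For short lags, the controller of [1] may allow a smaller dwell time than (18). We therefore extend its quantitative analysis as well.

**Theorem 3** Let $u=K^{\sigma'(q)}x$ and $s(q)=(\sigma'(q),\sigma(q))$. Suppose that every label has a storage function. Choose $\mu(s,s')>0$ with $V_{s'}\le\mu(s,s')V_s$ and $\mu(s,s)=1$. Give a path $\pi=(q_z,\dots,q_D)$ from diagonal $z$ to diagonal $D$ the weight
$$\mathcal W(\pi)=\prod_{t=z}^{D-1}r_{s(q_t)}\,\mu\big(s(q_t),s(q_{t+1})\big).$$

**(a)** For all $\sigma$ and $\sigma'$,

$$\sum_{|q|=D}V_{s(q)}(\xi(q))\le\max_\pi\mathcal W(\pi)\sum_{|q|=z}V_{s(q)}(\xi(q)).\tag{20}$$

**(b)** Suppose that $V_l\le\mu_1V_{(k,l)}$ and $V_{(k,l)}\le\mu_2V_k$ for $k\ne l$, with $\mu_1\mu_2\ge1$. Suppose also that along paths the label changes only as
$$(k,k)\to(k,l),\qquad(k,l)\to(l,l),\qquad\text{or}\qquad(k,k)\to(l,l).$$
Let $\lambda^-=-\ln\alpha$, $\lambda^+=\ln\beta$ and $0<\lambda^*<\lambda^-$. Let $T^+(\pi)$ and $T^-(\pi)$ count the mismatched and matched sites among $q_z,\dots,q_{D-1}$. Then (5) holds for $\sigma\in\mathcal S(\tau_a,N_0)$ if

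$$(\lambda^++\lambda^*)T^+(\pi)\le(\lambda^--\lambda^*)T^-(\pi)\ \text{ for every }\pi,\qquad\tau_a>\frac{\ln(\mu_1\mu_2)}{\lambda^*}.\tag{21}$$

**Proof** (a) Let $G(q)$ be the largest weight of a path from diagonal $z$ to $q$, with $G=1$ on diagonal $z$. If $q$ is a successor of $p$, then $G(q)\ge G(p)\,r_{s(p)}\,\mu(s(p),s(q))$. Hence
$$\frac{V_{s(q)}}{G(q)}\le\frac{V_{s(p)}}{r_{s(p)}G(p)}.$$
With (7), this gives (9) for $U_q=V_{s(q)}/G(q)$. Lemma 2 yields (20).

(b) Assign the factors $\mu_2$, $\mu_1$ and $\mu_1\mu_2$ to the three kinds of label change. The first two kinds alternate along a path, so their numbers differ by at most one. Changes of the first and third kinds are exactly the switches of $\sigma$. The first condition in (21) gives $\alpha^{T^-}\beta^{T^+}\le e^{-\lambda^*(D-z)}$. Therefore
$$\mathcal W(\pi)\le\max\{\mu_1,\mu_1^{-1}\}\,(\mu_1\mu_2)^{N_0+D/\tau_a}e^{-\lambda^*(D-z)},$$
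and (5) follows from (20). ∎

**Remark 3** With $\bar d=\max\{d_h,d_v\}$, condition [1, (22)] reads
$$P^l\le\mu_1P^{kl},\quad Q^l\le\mu_1Q^{kl},\quad P^{kl}\le\mu_2P^k,\quad Q^{kl}\le\mu_2(\alpha/\beta)^{\bar d}Q^k.$$
For the storage functions of Lemma 1, it implies the comparisons in (b) term by term. If the signals depend only on $i+j$, all paths see the same labels and (21) is [1, (21)]. Thus [1, Theorem 1] is a special case of Theorem 3.

The design of Theorem 2 is carried out as follows.

**Step 1** Choose $\alpha$. Solve (8) with $k=l$ for each subsystem separately, and set $K^k=WX^{-1}$.

**Step 2** Form $V_k$ as in Lemma 1 and compute $\kappa$ from (16).

**Step 3** Compute $\tau^*$ from (18), and implement (13) and (17).

### 3.3. Sharpness of the dwell time conditions

Fix $0<\alpha<1<\beta$ and $\mu\ge1$. Let $d_h=d_v=0$, $n_1=n_2=N$ and $u\in R^{2N^2}$. With $e_l\in R^N$, put
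$$P_l=I_2\otimes\big(I_N+(\mu-1)e_le_l^T\big),\qquad K^l=e_l\otimes I_{2N},\qquad\gamma^2=(\beta-\alpha)/2.$$
Define subsystem $l$ by

$$x_+=P_l^{-1/2}F\begin{bmatrix}\sqrt\alpha\,P_l^{1/2}x\\ \gamma\,(I_N\otimes P_l^{1/2})(u-K^lx)\end{bmatrix},\qquad\|F\|\le1.\tag{22}$$

This has the form (1)–(2). Put $V_l(x)=x^TP_lx$. The possible outputs of (22) are exactly the vectors $x_+$ with

$$V_l(x_+)\le\alpha V_l(x)+\gamma^2\big\|(I_N\otimes P_l^{1/2})(u-K^lx)\big\|^2.\tag{23}$$

For $u=K^kx$, the right side equals $r_{(k,l)}V_l(x)$. So $V_{(k,l)}=V_l$ is a storage function. We take $\mu(s,s')=\mu$ when the plant modes in $s$ and $s'$ differ, and $\mu(s,s')=1$ otherwise.

The strict inequalities (8) hold for this plant after an arbitrarily small increase of $\alpha$ and $\beta$. To see this, take $X=P_l^{-1}$, $Y$ a large multiple of $I$, and $\varepsilon<1$ close to $1$.

**Theorem 4** Consider the plant (22).

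**(a)** Let $u=K^{\sigma'(q)}x$ and $z=0$. For all $\sigma$, $\sigma'$ and $D$, equality holds in (20) for some uncertainty and some nonzero boundary data.

**(b)** Let $\mu=1$, so that (16) holds with $\kappa=\beta/\alpha$. Let $1\le\Delta<\tau$ be integers and $\nu=\min\{\Delta,N-1\}$. Consider all signals depending only on $m=i+j$ such that $\sigma$ switches only at multiples of $\tau$ and $\sigma'(m)=\sigma(\max\{m-\Delta,0\})$. On this class, exponential stabilization is possible if
$$\tau>\frac{\nu\ln\kappa}{\ln(1/\alpha)},$$
and is impossible for every causal controller if
$$\tau\le\frac{\nu\ln((\kappa+3)/4)}{\ln(1/\alpha)}.$$

**Proof** (a) Take a path $q_0,\dots,q_D$ of largest weight and any $x(0)\ne0$. Put $F=0$ off the path.

At $q_t$, choose an output that gives equality in (23) and lies entirely in the part, horizontal or vertical, that travels to $q_{t+1}$. Within that part, let it point along $e_{l'}$, where $l'=\sigma(q_{t+1})$. If $l'\ne l=\sigma(q_t)$, then $V_{l'}(x_+)=\mu V_l(x_+)$. So each step multiplies the storage by exactly the corresponding factor of $\mathcal W(\pi)$, and the state vanishes off the path.

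(b) Sufficiency follows from Theorem 2 if $\nu=N-1$. If $\nu=\Delta$, it follows from (20), because $\mathcal W(\pi)\le\alpha^{D-z}\kappa^{\Delta(D/\tau+1)}$.

For the impossibility statement, fix a causal controller. We construct a trajectory whose state is nonzero only on the row $j=0$. Take $z=0$ and $x(0)\ne0$. Put $F=0$ off this row, and choose purely horizontal outputs on it.

For $k\ne l$ we have $\|K^kx-K^lx\|=\sqrt2\|x\|$. So, whatever $u$ is, at most one mode $l$ satisfies $\|u-K^lx\|<\|x\|/\sqrt2$. By (23), every other mode can produce any output with

$$\|x_+\|^2=\Big(\alpha+\frac{\gamma^2}2\Big)\|x\|^2=\alpha\,\frac{\kappa+3}4\,\|x\|^2.\tag{24}$$

Also, every mode can produce any output with $\|x_+\|^2=\alpha\|x\|^2$.

Divide the row into periods of $\tau$ steps. In the first period take $\sigma=1$ and $\|x_+\|^2=\alpha\|x\|^2$.

In each later period, start with all $N$ modes as candidates. At each of the first $\nu$ steps, discard the exceptional mode, if there is one, and choose an output satisfying (24). Since $\nu\le N-1$, some candidate survives. Let it be the value of $\sigma$ on this period. It can produce all $\nu$ outputs. Since $\nu\le\Delta$, the values of $\sigma'$ during these steps do not depend on this choice, so neither do the inputs. In the remaining steps of the period, take $\|x_+\|^2=\alpha\|x\|^2$.

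The result is a closed-loop trajectory for admissible signals and uncertainties. Each period after the first multiplies $\|x\|^2$ by $\alpha^\tau((\kappa+3)/4)^\nu\ge1$, so the state does not tend to zero. ∎

**Remark 4** For $\Delta\ge N-1$, the two thresholds in (b) are (18) and the same expression with $\kappa$ replaced by $(\kappa+3)/4$. Their ratio tends to one as $\kappa\to\infty$. Hence the factor $N-1$ in (18) cannot be reduced in general, even for signals of the type considered in [1]. This is a worst-case statement. For a particular plant, (18) need not be the smallest possible dwell time.

## 4. Numerical example

Let $N=2$, $n_1=n_2=1$, $d_h=2$ and $d_v=3$. Take
$$A^1=-A^2=\begin{bmatrix}2&1\\-1&2\end{bmatrix},\quad B^k=I,\quad H^k=0.2I,\quad E_1^k=\begin{bmatrix}I\\0\end{bmatrix},\quad E_2^k=\begin{bmatrix}0\\I\end{bmatrix},$$
with $A_d^k=0$ and $E_3^k=0$. The delayed state enters through the uncertainty.

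Choose $\alpha=0.5$, $K^k=-A^k$, $X=I$, $Y=2.5I$ and $\varepsilon=22$. For $k=l$, Schur complements reduce (8) to
$$0.88<1,\qquad0.4+\tfrac1{22}<0.5,\qquad\tfrac{6.25}{22}<\tfrac{2.5}8,$$
all of which hold. The two modes share one storage function $V$, and $V(\xi)\ge\|x\|^2+0.1\|x_d\|^2$.

With the wrong gain, $x_+=\pm2A^1x+e$, where $\|2A^1x\|^2=20\|x\|^2$ and $\|e\|^2\le0.04(\|x\|^2+\|x_d\|^2)$. Hence
$$\|x_+\|^2\le21\|x\|^2+21\|e\|^2\le21.84\|x\|^2+0.84\|x_d\|^2.$$
The identity in the proof of Lemma 1 then gives
$$V(\xi^+)\le0.5V(\xi)+21.74\|x\|^2+0.84\|x_d\|^2\le22.24\,V(\xi).$$
So (16) holds with $\kappa=45$, and $\tau^*=\log_245<5.5$.

The controller (13), (17) therefore stabilizes the system for every $\tau_a\ge5.5$ and every lag. This includes any assignment of the two modes to the cells of a grid of $6\times6$ squares.

By contrast, no law $u=\tilde K^{\sigma'}x$ stabilizes this plant for all signals depending on $i+j$ with dwell time at least $\tau$ and lag $\Delta$, if $0.6\tau\le\Delta<\tau$. This holds however large the integer $\tau$ is.

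To see this, take zero vertical boundary data. Let $g_k$ be the $(1,1)$ entry of $\tilde K^k$, and put $a_1=2$ and $a_2=-2$. On the row $j=0$, an uncertainty with the single nonzero entry $F_{11}=\pm1$ multiplies $|x^h|$ by $|a_l+g_k|+0.2$ at a site with label $(k,l)$.

Stability for constant signals forces $|a_k+g_k|<0.8$. The factor is then at least $3.4$ at mismatched sites and at least $0.2$ at matched sites. If the modes alternate every $\tau$ steps, the growth per period is at least
$$3.4^{\Delta}\,0.2^{\tau-\Delta}\ge(3.4^{0.6}\,0.2^{0.4})^\tau>1.$$
Thus no refinement of the Lyapunov analysis could make the controller structure of [1] work for these lags.

## 5. Conclusion

For uncertain switched Roesser systems with state delays and exact state measurements, robust stabilizability of the individual subsystems is necessary and sufficient for stabilization under arbitrary lags and a sufficiently large average dwell time along paths. The mode need not be constant on diagonals. Under the matched-period LMIs, a counter passed between neighbouring sites gives an explicit lag-independent dwell time, whose factor $N-1$ is optimal in the worst case. Output feedback, and the smallest dwell time for an individual plant, are not addressed here.
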